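# On Large Batch Training at the Edge of Stability: A Singular Fokker–Planck Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how mini-batch SGD and momentum SGD move among the minima of a nonconvex risk when the batch is large and the learning rate is held fixed. The iterates converge to a diffusion on the set of linearly stable minima, whose drift blows up at the edge of stability. We prove that this diffusion and its Fokker–Planck equation are well posed for anisotropic, state-dependent gradient noise and for any number of Hessian eigenvalues at the edge. If the noise is nondegenerate along the minima, the approximation is uniform in time over a stretched-exponential number of steps. When a weak force drives training toward the edge, the harmonic mean of the gap between the sharpness and the stability threshold is of the order of the inverse batch size. For isotropic noise combined with label noise, we find the long-run distribution explicitly and show that the leading Hessian eigenvalues obey a Wishart law.

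## 1 Introduction

This paper concerns the regularized risk minimization problem
$$
\min_{w\in\mathbb R^d}\ L(w)+\varepsilon R(w),\qquad L(w)=\mathbb E[L_n(w)].
$$
Here $L_n$ is the loss of a random sample. The term $\varepsilon R$ is small and may be absent; it represents weight decay or a gentle slope along a valley of the risk. The standard algorithm is stochastic gradient descent (SGD) with momentum:
$$
z_{k+1}=\xi z_k-\gamma\Big(\frac1M\sum_{n\in B_k}\nabla L_n(w_k)+\varepsilon\nabla R(w_k)\Big),\qquad w_{k+1}=w_k+z_{k+1}. \tag{1}
$$
The learning rate is $\gamma>0$, the momentum is $\xi\in[0,1)$, and each batch $B_k$ holds $M$ samples. Plain mini-batch SGD is the case $\xi=0$.

Keskar et al. [1] observed that large batches lead to sharper minima. Dai and Zhu [2] studied this effect through the Fokker–Planck equation of a stochastic differential equation (SDE) with isotropic noise. They left open the anisotropic case and the validity of the SDE over long times.

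There is a further obstacle. The usual SDE describes an infinitesimal learning rate, while the sharpness seen in training is governed by its finite size. Cohen et al. [3] found that full-batch training drives the top Hessian eigenvalue up to $2/\gamma$, the *edge of stability*, and that smaller batches settle at lower values. The usual SDE has no such threshold. The central flow of Cohen et al. [4] models the threshold for full-batch training, and finding its stochastic counterpart is posed there as an open question.

We construct such a counterpart near a manifold of minima, and we prove that it is the limit of (1) as $M\to\infty$ with $\gamma$ and $\xi$ fixed. The limit is a diffusion with a singular drift. It can reach the edge, and the edge is not smooth where eigenvalues collide. Our results hold through these visits, with no eigengap at the top of the spectrum. Under a nondegeneracy condition they hold uniformly over $\exp(M^{1/3})$ steps, so they describe the long-run distribution of the algorithm itself. They also give quantitative laws relating batch size to sharpness.

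Section 2 introduces the singular SDE and its Fokker–Planck equation. Section 3 states the convergence theorems, and Section 4 draws the consequences for sharpness. Section 5 treats an example. Section 6 discusses related work, and Section 7 concludes. The proofs of the theorems are in the Appendix.

## 2 SDE Modeling at a Fixed Learning Rate

### 2.1 Edge of Stability and Scaling

Set
$$
\eta=\frac{\gamma}{1-\xi},\qquad \lambda_*=\frac{2(1+\xi)}{\gamma},\qquad \mu=\frac{\xi\gamma}{(1-\xi)^2(1+\xi)}. \tag{2}
$$
The number $\eta$ is the effective learning rate. On a quadratic of curvature $\lambda>0$, the noiseless iteration is asymptotically stable exactly when $\lambda<\lambda_*$.

We keep $\gamma$ and $\xi$ fixed, let $M\to\infty$, and use the scaling
$$
\varepsilon=\frac{b\eta}{M},\qquad t=\frac{\eta^2k}{M}, \tag{3}
$$
with $b\ge0$ fixed. We call $b=\varepsilon M/\eta$ the *effective batch size*. It measures the force $\varepsilon\nabla R$ against the noise. The unregularized problem is $b=0$.

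### 2.2 Main Assumptions

Write $\Sigma(w)=\operatorname{Var}[\nabla L_n(w)]$.

**(A.1)** The losses used in (1) are independent copies of one smooth random function. This function and each of its derivatives are bounded on compact sets by deterministic constants. The function $R$ is smooth.

**(A.2)** There is a smooth embedded submanifold $\mathcal M\subset\mathbb R^d$, with $0<\dim\mathcal M<d$, on which $\nabla L=0$. For $y\in\mathcal M$, the Hessian $H(y)=\nabla^2L(y)$ is positive semidefinite with kernel $T_y\mathcal M$. The *stable set*
$$
\mathcal K=\{y\in\mathcal M:\Delta(y)\ge0\},\qquad \Delta(y)=\lambda_*-\lambda_{\max}(H(y)),
$$
is nonempty and compact.

We call $\lambda_{\max}(H)$ the *sharpness*, $\Delta$ the *gap*, and $\{\Delta=0\}$ the *edge*. The *critical eigenspace* at $y\in\mathcal K$ is $\ker(\lambda_*I-H(y))$. Its dimension is arbitrary.

**(A.3)** At each point of the edge there is a tangent vector $\tau$ such that the derivative $DH[\tau]$ is positive definite on the critical eigenspace.

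**(A.4)** At each point of the edge, $\Sigma$ is positive definite on the critical eigenspace.

Assumption (A.1) covers sampling with replacement from a finite training set. Assumption (A.2) is the usual model of an overparameterized risk [5]. Assumption (A.3) says that the sharpness can be lowered to first order at every point of the edge, by moving along $-\tau$.

### 2.3 The Singular Fokker–Planck Equation

Let $P(y)$ be the orthogonal projection onto $T_y\mathcal M$, and let $Q=I-P$. Let $\pi$ be the nearest-point projection onto $\mathcal M$, which is smooth near $\mathcal K$. For a matrix $G$, put
$$
\nabla^3L[G]=\sum_{j,k}G_{jk}\,\partial_j\partial_k\nabla L,\qquad D^2\pi[G]=\sum_{j,k}G_{jk}\,\partial_j\partial_k\pi .
$$

Suppose $\Delta(y)>0$. In an orthonormal eigenbasis of $H(y)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, define
$$
\Gamma_{ij}(y)=\frac{\Sigma_{ij}(y)}{\lambda_i+\lambda_j-2\lambda_i\lambda_j/\lambda_*+\mu(\lambda_i-\lambda_j)^2}, \tag{4}
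$$
with $\Gamma_{ij}=0$ when $\lambda_i=\lambda_j=0$. The normal block $Q\Gamma Q$ is the rescaled covariance of the oscillations across the valley. It grows like $1/\Delta$ near the edge. Our SDE is
$$
\begin{aligned}
dW(t)&=V(W(t))\,dt+(P\Sigma P)^{1/2}(W(t))\,dB(t),\\
V&=-bP\nabla R-\tfrac12P\nabla^3L[\Gamma]+\tfrac12D^2\pi[P\Sigma P].
\end{aligned} \tag{5}
$$
The last term of $V$ is the Itô correction that keeps $W$ on $\mathcal M$. The associated Fokker–Planck equation is
$$
\partial_tp_t=-\nabla\cdot(Vp_t)+\tfrac12\sum_{i,j}\partial_i\partial_j\big((P\Sigma P)_{ij}\,p_t\big). \tag{6}
$$

**Definition 1.** A *solution of (5)* is a continuous adapted $\mathcal K$-valued process that satisfies (5) and has $\int_0^T dt/\Delta(W(t))<\infty$ almost surely for every $T$.

A *solution of (6)* is a weakly continuous curve of probability measures on $\mathcal K$ that satisfies (6) in distributions on $\mathbb R^d$ and has $\int_0^T\!\int\Delta^{-1}\,dp_t\,dt<\infty$ for every $T$.

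**Theorem 1.** *Assume (A.1)–(A.4). For every initial law on $\mathcal K$, equation (5) has a pathwise unique strong solution. It is a Markov process, and its marginal laws form the unique solution of (6) with that initial law.*

The proof is in Appendix A.4. Equation (5) has no reflection term, although the process can reach the edge (see Section 4.2). For anisotropic noise the singular drift is in general not a gradient, and its direction need not have a limit at a multiple eigenvalue. Uniqueness comes from a monotonicity property of the matrix Lyapunov equation, which appears in the variable $H^{-1}-\lambda_*^{-1}$.

## 3 Convergence Properties for Large Batch Training

### 3.1 The Finite-Time Regime

Throughout, the initial state is independent of the batches.

**Theorem 2.** *Assume (A.1)–(A.4) and the scaling (3). Suppose that, as $M\to\infty$, $(w_0,z_0)$ converges in law to $(W(0),0)$ with $W(0)\in\mathcal K$. Then $\big(w_{\lfloor tM/\eta^2\rfloor}\big)_{t\ge0}$ converges in law, uniformly on compact time intervals, to the solution of (5). Moreover,*
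$$
\max_{k\le\exp(M^{1/3})}\big(\operatorname{dist}(w_k,\mathcal K)+|z_k|\big)\longrightarrow0\quad\text{in probability}. \tag{7}
$$

The proof occupies Appendices B.1–B.4. We add three remarks.

First, the process is not stopped at the edge, and it may start there. By (7), crossings of the threshold produce no macroscopic loss spikes over a stretched-exponential horizon.

Second, the starting point may be far from $\mathcal K$. Suppose the iteration with no noise and $\varepsilon=0$ converges from that point to some $y\in\mathcal K$. Applying the theorem after a slowly growing number of steps gives convergence for $t>0$ to the solution started at $y$.

Third, rescaling $\gamma$ and $M$ by the same factor preserves $b$ but changes $\lambda_*$. The ratio $\gamma/M$ therefore does not determine the dynamics. Likewise, momentum enters through $\lambda_*$ and $\mu$ as well as through $\eta$.

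### 3.2 The Asymptotic Regime

For long times we need one more assumption.

**(A.5)** The set $\mathcal K$ is connected, and $\Sigma(y)$ is positive definite on $T_y\mathcal M$ for all $y\in\mathcal K$.

**Theorem 3.** *Assume (A.1)–(A.5). Then (6) has a unique stationary solution $p_\infty$. There are $c,C>0$ such that every solution satisfies*
$$
\|p_t-p_\infty\|_{\rm TV}\le Ce^{-ct}.
$$
*In the setting of Theorem 2, for every bounded continuous $\varphi:\mathbb R^d\to\mathbb R$,*
$$
\max_{k\le\exp(M^{1/3})}\big|\mathbb E\varphi(w_k)-\mathbb E\varphi\big(W(\eta^2k/M)\big)\big|\longrightarrow0 .
$$
*In particular, the law of $w_k$ converges to $p_\infty$ whenever $k/M\to\infty$ and $k\le\exp(M^{1/3})$.*

The proof is in Appendix B.5. The assumptions are local, so some restriction on the horizon is needed: a rare sequence of batches may carry the algorithm to another valley.

## 4 Batch Size and Sharpness

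### 4.1 The Sharpness Gap

The next result needs neither isotropy nor (A.5).

**Theorem 4.** *Assume (A.1)–(A.4). There is a constant $C$ such that, for all $b\ge0$, all $T\ge1$ and every initial law,*
$$
\mathbb E\,\frac1T\int_0^T\frac{dt}{\Delta(W(t))}\le C(1+b).
$$
*If $P\nabla R$ does not vanish on $\mathcal K$, the left side is also at least $c(1+b)$, with $c>0$ independent of $b$, $T$ and the initial law.*

The proof is in Appendix C.1. The extra hypothesis models progressive sharpening, since it forces the gradient flow of $R$ to leave the stable set. In that case, for $b\ge1$, the harmonic mean of the gap is of order
$$
\frac1b=\frac{\gamma}{(1-\xi)\,\varepsilon M}.
$$
The upper bound also controls the algorithm directly. By Theorem 2 and Markov's inequality, the expected fraction of steps $k\le TM/\eta^2$ with $\lambda_{\max}(\nabla^2L(w_k))\ge\lambda_*-s$ is asymptotically at most $Cs(1+b)$.

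### 4.2 The Stationary Solution and a Wishart Law

Now let $\Sigma=\beta I+\sigma^2H$ on $\mathcal K$. The first term is isotropic noise, and the second is the covariance produced by label noise in least squares. Let $\det^+H$ be the product of the nonzero eigenvalues of $H$.

Let $y_*$ be a minimizer of $R$ on $\mathcal K$ whose critical eigenspace $E_*$ has dimension $m\ge1$. We call $y_*$ *nondegenerate* if it satisfies the following conditions, which are standard in semidefinite optimization.

1. The map that sends $\tau\in T_{y_*}\mathcal M$ to the restriction of the form $DH[\tau]$ to $E_*$ is onto the symmetric forms on $E_*$.
2. We have $P\nabla R=-\frac12P\nabla^3L[\Gamma_*]$ at $y_*$, where $\Gamma_*$ is supported on $E_*$ and positive definite there.
3. On the submanifold $\{\lambda_1=\dots=\lambda_m=\lambda_*\}$, the function $R$ has a positive definite Hessian at $y_*$.

**Theorem 5.** *Assume (A.1)–(A.3). Let $\mathcal K$ be connected, and let $\Sigma=\beta I+\sigma^2H$ on $\mathcal K$ with $\beta>0$. Put $\alpha=(\beta+\sigma^2\lambda_*)/(2\beta)$.*

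*(a) With respect to the volume measure on $\mathcal K$,*
$$
p_\infty\ \propto\ e^{-2bR/\beta}\,\big({\det}^+H\big)^{-1/2}\,\det(\lambda_*I-H)^{\alpha}. \tag{8}
$$

*(b) Suppose that $R$ has a unique minimizer on $\mathcal K$, which lies on the edge and is nondegenerate. As $b\to\infty$, the law of $b(\lambda_*-\lambda_1,\dots,\lambda_*-\lambda_m)$ under $p_\infty$ converges to that of the increasingly ordered eigenvalues of an $m\times m$ random matrix $U\succ0$ with density proportional to*
$$
(\det U)^{\alpha}\exp\big(-\operatorname{tr}(\Gamma_*U)/\beta\big). \tag{9}
$$
*This is the Wishart law with $m+1+2\alpha$ degrees of freedom and scale matrix $\beta\Gamma_*^{-1}/2$.*

The proof is in Appendix C.2. By Theorem 3, both statements describe the long-run law of the algorithm. In (b), the limit $M\to\infty$ is taken before $b\to\infty$.

The first two factors in (8) are the Gibbs weight and the preference for a small Hessian determinant discussed in [2, 6]. The third factor comes from the finite learning rate. For $b=0$ the limiting law contains no batch-size parameter, and $M$ only sets the time scale, in line with the conclusion of [2]. When the slope $\varepsilon R$ pushes toward the edge as in (b), larger batches select sharper minima even in the long run.

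For $m=1$, the limit in (b) is a Gamma law with shape $\alpha+1$. Its harmonic mean corresponds to a gap of $(\beta+\sigma^2\lambda_*)/(2b\Gamma_*)$. For $\xi=0$ this is the value that Liao et al. [7] obtain under a decorrelation assumption. The mean of the Gamma law is larger by the factor $1+1/\alpha$, which equals $3$ for isotropic noise.

If $\dim\mathcal M=1$, the scale density of (5) is comparable to $\Delta^{-\alpha}$. By Feller's test, the edge is reached exactly when $\alpha<1$. This includes isotropic noise, so a limit theorem stopped at the edge would not yield Theorem 3.

## 5 Example: Two-Layer Linear Networks

Let $w=(\Theta_1,\Theta_2)$ be a pair of square matrices, and let
$$
L_n(w)=\tfrac12|\Theta_2\Theta_1x_n-\Theta_*x_n-e_n|^2+\langle g_n,w\rangle .
$$
The target $\Theta_*$ is invertible. The input $x_n$, label noise $e_n$ and gradient perturbation $g_n$ are independent, bounded and centered, with covariances $I$, $\sigma^2I$ and $\beta I$. Take $\mathcal M=\{\Theta_2\Theta_1=\Theta_*,\ \det\Theta_1>0\}$.

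On $\mathcal M$ we have $\Sigma=\beta I+\sigma^2H$. The nonzero eigenvalues of $H$ are $\lambda_{ij}=s_i(\Theta_1)^2+s_j(\Theta_2)^2$, where $s_i$ denotes a singular value. The sharpness is therefore $\|\Theta_1\|^2+\|\Theta_2\|^2$ in operator norm, and $\mathcal K$ is compact. The smallest sharpness is $2\|\Theta_*\|$, attained at a balanced factorization.

Suppose $\lambda_*>2\|\Theta_*\|$. By polar decomposition, any point of $\mathcal M$ is joined to a rotation of the balanced factorization by a path $(e^{sZ}\Theta_1,\Theta_2e^{-sZ})$ with $Z$ symmetric. Along this path the sharpness is a maximum of nonnegative combinations of exponentials, so it is convex in $s$. This gives (A.3) and shows that $\mathcal K$ is connected.

Theorems 1, 2 and 4 thus apply whenever $\beta+\sigma^2>0$. For $\beta>0$, the long-run law of (1) is
$$
p_\infty\propto e^{-2bR/\beta}\prod_{i,j}\lambda_{ij}^{-1/2}(\lambda_*-\lambda_{ij})^\alpha .
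$$
For matrices of size at least two, the edge contains points with multiple critical eigenvalues, such as those where $\Theta_1$ is a multiple of $I$.

## 6 Related Work

One line of work studies SGD with a small learning rate. Jastrzębski et al. [6] and Dai and Zhu [2] analyze an isotropic SDE. Li and Wang [8] prove a uniform-in-time diffusion approximation for strongly convex risks. Azizian et al. [9] describe the long-run distribution on nonconvex landscapes at the level of large deviations. The threshold $\lambda_*$ tends to infinity in these limits.

Near a manifold of minima, Blanc et al. [10] identified the drift induced by noise. Li et al. [5] derived a limiting diffusion using the method of Katzenberger [11], and their equation is formally (5) with $b=0$, $\mu=0$ and $\lambda_*=\infty$. Cowsik et al. [12] treat momentum in the stable regime, where a term like $\mu(\lambda_i-\lambda_j)^2$ in (4) already appears. Damian et al. [13] found the regularizer $-\log\det(\lambda_*I-H)$ for label noise at a finite learning rate. The form of the drift inside the stable set is what these works would lead one to expect. Our contribution is convergence and uniqueness through the edge, together with the long-time consequences.

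The mechanism that keeps gradient descent at the edge was identified by Damian et al. [14] for one critical eigenvalue. Cohen et al. [4] derived the central flow heuristically for any number of critical eigenvalues. Berthier [15] gives a perturbative derivation, and averaging principles are studied in [16]. Other continuous-time models appear in [17, 18]. These works concern full-batch training.

For mini-batches, Andreyev and Beneventano [19] and Andreyev et al. [20] document how the sharpness plateau depends on batch size and momentum. The closest theoretical result is that of Liao et al. [7]. They couple SGD to local predicted dynamics under an eigengap condition, over a time comparable to one oscillation cycle of the sharpness. They then compute the gap assuming frozen coefficients, stationarity and decorrelation. We assume a manifold of minima but none of these conditions, and we follow the algorithm over macroscopic distances until it equilibrates.

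Several ideas in the proofs have precedents. Lemma 2 is closely related to the analysis by Monteiro and Pang [21] of the interior-point map of Alizadeh et al. [22]. The weighted uniqueness estimate follows the theory of reflected diffusions [23]. The quadratic part of the function $\mathcal E$ in Lemma 5 extends that of the conserved quantity in [14]. The coupling in Lemma 7 is adapted from Jin et al. [24].

## 7 Conclusion

At a fixed learning rate, large batch training near a manifold of minima is governed by a singular Fokker–Planck equation on the stable set. The learning rate and momentum determine the stable set, and the effective batch size determines how closely training approaches its edge. The description covers anisotropic noise and multiple critical eigenvalues, and under (A.5) it remains valid far beyond the equilibration time.

Our results are asymptotic in fixed dimension and give no rate in $M$ for the diffusion approximation. They require a compact stable set and a Hessian that is nondegenerate across the valley. They do not cover exact interpolation without label noise or gradient perturbation, where (A.4) fails. The analogue of (9) for general anisotropic noise remains open.

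## Appendix A. Proofs for Section 2

Constants $c,C>0$ may change from line to line. Matrices carry the Frobenius inner product, and $H^+$ is the pseudoinverse of $H$. For $y\in\mathcal K$, $\Pi(y)$ is the orthogonal projection onto the critical eigenspace. For tangent $\tau$ we have $\langle\nabla^3L[G],\tau\rangle=\langle DH[\tau],G\rangle$. The generator of (5) is
$$
\mathcal L\varphi=\langle V,\nabla\varphi\rangle+\tfrac12\langle P\Sigma P,\nabla^2\varphi\rangle .
$$

### A.1 Preliminaries

Put $J=Q-2H/\lambda_*$. On $\mathcal K$ we have $-I\preceq J\preceq(1-c)I$, and $\ker(I+J)$ is the critical eigenspace.

We use the following compactness fact. Let $K_1,K_2$ be continuous symmetric matrix functions on $\mathcal K$, with $K_2\succeq0$ and $K_1$ positive definite on $\ker K_2$. Then $K_1+NK_2\succeq cI$ for large $N$. Otherwise, a limit of violating unit vectors would lie in $\ker K_2$ and contradict the hypothesis.

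The condition in (A.3) is convex in $\tau$ and persists at nearby points of $\mathcal K$. A partition of unity therefore gives a smooth tangent field $\tau(y)$ and a constant $N$ with
$$
DH[\tau]+N(I+J)^2\succeq cI\quad\text{on }\mathcal K. \tag{10}
$$
Near a point of the edge, every top eigenvector of $H$ is close to the critical eigenspace at that point. Hence the Lipschitz function $\Delta$ decreases along $\tau$ at a rate at least $c$. In a chart where $\tau$ is a coordinate field, it follows that $\mathcal K$ is a Lipschitz domain with interior $\{\Delta>0\}$, and that $\operatorname{vol}\{0\le\Delta\le s\}\le Cs$. In particular, the interior is connected if $\mathcal K$ is.

For tangent vectors $\tau,\tau'$ and normal vectors $n,n'$,
$$
P\nabla^3L[\tau,\tau']=0,\qquad D^2\pi[n,n']=0,\qquad D^2\pi[n,\tau]=-P\nabla^3L[H^+n,\tau]. \tag{11}
$$
Indeed, differentiating $\nabla L\circ\pi=0$ twice gives $\nabla^3L[\tau,\tau']=-HD^2\pi[\tau,\tau']$, which proves the first identity. The second follows from $\pi(y+n)=y$. For the third, $\pi$ is the gradient of $\frac12(|w|^2-\operatorname{dist}(w,\mathcal M)^2)$, so $D^2\pi$ is a symmetric trilinear form. Thus $D^2\pi[n,\tau]$ is tangent, and
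$$
\langle D^2\pi[n,\tau],\tau'\rangle=\langle H^+n,HD^2\pi[\tau,\tau']\rangle=-\langle\nabla^3L[H^+n,\tau],\tau'\rangle .
$$

For $X=(u,v,h)\in\mathbb R^{3d}$ and $f\in\mathbb R^d$, define
$$
A(y)X=\big((1+\xi)Ju-\xi v,\ u,\ \xi h\big),\qquad F(y)f=(-\gamma Qf,\ 0,\ \eta Pf).
$$
These maps will describe the linearized oscillations. We write $G_{uu},G_{uh},\dots$ for the blocks of a $3d\times3d$ matrix $G$. We also put $G_{xx}=G_{uu}+\xi(G_{uh}+G_{hu})+\xi^2G_{hh}$, which corresponds to the variable $x=u+\xi h$.

**Lemma 1.** *Let $y\in\mathcal K$.*

*(a) All eigenvalues of $A$ other than $-1$ have modulus less than one. The eigenvalue $-1$ occurs exactly on the edge and is semisimple. Its right eigenvectors are $(e,-e,0)$ and its left eigenvectors are $(e,\xi e,0)$, with $e$ in the critical eigenspace.*

*(b) If $\Delta>0$, the equation*
$$
G-AGA^\top=\eta^{-1}F\Sigma F^\top \tag{12}
$$
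*has a unique solution. It satisfies $G\succeq0$, $G_{uu}=Q\Gamma Q$, and*
$$
-bP\nabla R-\tfrac12P\nabla^3L[G_{xx}]+\tfrac12D^2\pi[\Sigma]=V. \tag{13}
$$

*(c) If $\Delta>0$, then $|\Gamma|\le C/\Delta$, $\operatorname{tr}\Gamma\ge c/\Delta-C$, and $\langle\lambda_*I-H,\Gamma\rangle\le C$.*

*Proof.* (a) An eigenvalue $j$ of $J$ contributes the roots of $s^2-(1+\xi)js+\xi$. They lie in the open unit disc if $|j|<1$, and they are $-1$ and $-\xi$ if $j=-1$. The remaining eigenvalue is $\xi$. The eigenvectors are checked by substitution.

(b) The unique solution is $\eta^{-1}\sum_{k\ge0}A^kF\Sigma F^\top(A^\top)^k\succeq0$. Its $u$ and $v$ components are normal and its $h$ component is tangent. Put $a=(1+\xi)J$. Equation (12) gives $G_{vv}=G_{uu}$ and $G_{uv}=aG_{uu}-\xi G_{vu}$. Hence $G_{uv}=(aG_{uu}-\xi G_{uu}a)/(1-\xi^2)$. The $uu$ block then reads
$$
(1-\xi^2)G_{uu}-aG_{uu}a+\frac{\xi}{1-\xi^2}\big(a^2G_{uu}+G_{uu}a^2-2\xi aG_{uu}a\big)=\frac{\gamma^2}{\eta}Q\Sigma Q .
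$$
On the normal space, $a$ has eigenvalues $1+\xi-\gamma\lambda_i$. The left side therefore multiplies the $(i,j)$ entry by $\gamma^2/\eta$ times the denominator in (4). So $G_{uu}=Q\Gamma Q$.

Next, $G_{vh}=\xi G_{uh}$ and $(1-\xi a+\xi^3)G_{uh}=-\gamma Q\Sigma P$. This gives $\xi G_{uh}=-\mu(I+\mu H)^{-1}Q\Sigma P$. By (11), the block $G_{hh}$ and the term $D^2\pi[Q\Sigma Q]$ contribute nothing to (13). The mixed blocks contribute
$$
-P\nabla^3L\big[\xi G_{uh}+H^+\Sigma P\big]=-P\nabla^3L\big[H^+(I+\mu H)^{-1}\Sigma P\big]=-P\nabla^3L[Q\Gamma P].
$$
This proves (13).

(c) The denominators in (4) are at least $c\Delta$. For $\lambda_i>0$ we have $\Gamma_{ii}=\lambda_*\Sigma_{ii}/(2\lambda_i(\lambda_*-\lambda_i))$. Finally, (A.4) and compactness give $\Sigma_{11}\ge c$ when $\Delta$ is small. ∎

### A.2 Monotonicity of the Singular Drift

**Lemma 2.** *Fix $K\succeq0$. For $S\succ0$, let $\Lambda_K(S)$ solve $S\Lambda+\Lambda S=K$. Then*
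$$
\langle S-S',\Lambda_K(S)-\Lambda_K(S')\rangle\le0\qquad\text{for all }S,S'\succ0 .
$$

*Proof.* We have $\Lambda=\int_0^\infty e^{-sS}Ke^{-sS}ds\succeq0$. Move $S$ with constant symmetric velocity $Z$. Then $S\dot\Lambda+\dot\Lambda S=-(Z\Lambda+\Lambda Z)$. Write $Z=SY+YS$ with $Y$ symmetric. Then
$$
\langle Z,\dot\Lambda\rangle=\langle Y,S\dot\Lambda+\dot\Lambda S\rangle=-\operatorname{tr}\big(\Lambda(YZ+ZY)\big)=-2\operatorname{tr}(\Lambda YSY)-\operatorname{tr}(KY^2)\le0 .
$$
Integrate along the segment from $S'$ to $S$. ∎

**Lemma 3.** *For $y,y'$ in the interior of $\mathcal K$,*
$$
\langle y-y',V(y)-V(y')\rangle\le C|y-y'|^2\Big(\frac1{\Delta(y)}+\frac1{\Delta(y')}\Big).
$$

*Proof.* Put $S=H^+-Q/\lambda_*+P$. Its normal eigenvalues are $s_i=1/\lambda_i-1/\lambda_*$. Thus $S\succeq c\Delta I$ on $\mathcal K$, and $\ker S$ is the critical eigenspace. Extend $S$ smoothly to $\mathbb R^d$ so that it equals $S\circ\pi$ near $\mathcal K$, and let $DS^*$ be the adjoint of its derivative.

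For tangent $\tau$ we have $Q\,DP[\tau]\,Q=0$, and hence $Q\,DS[\tau]\,Q=-H^+DH[\tau]H^+$. With $\Lambda^0=H\Gamma H$, this gives
$$
-P\nabla^3L[Q\Gamma Q]=DS^*\Lambda^0 .
$$
All other terms of $V$ extend smoothly across the edge.

By (4), the matrix $K^0=S\Lambda^0+\Lambda^0S$ has entries $\phi(s_i,s_j)(Q\Sigma Q)_{ij}$ in an eigenbasis of $S$, where
$$
\phi(s,s')=\Big(1+\frac{\mu\,(s-s')^2}{(s+s')(s+1/\lambda_*)(s'+1/\lambda_*)}\Big)^{-1},\qquad \phi(0,0)=1 .
$$
The function $(s-s')^2/(s+s')$ is Lipschitz on the closed quadrant, so $\phi$ is Lipschitz on bounded parts of it.

We claim that $K^0$ is Lipschitz on $\mathcal K$. Let $(e_i,s_i)$ and $(e'_k,s'_k)$ be the eigenpairs of $S=S(y)$ and $S'=S(y')$. Consider the two linear maps that multiply entries by $\phi$ in these two bases. Their difference has matrix elements
$$
\big(\phi(s_i,s_j)-\phi(s'_k,s'_l)\big)\langle e_i,e'_k\rangle\langle e_j,e'_l\rangle
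$$
between $e_ie_j^\top$ and $e'_ke_l'^\top$. These are $O(|S-S'|)$, because $(s_i-s'_k)\langle e_i,e'_k\rangle=\langle e_i,(S-S')e'_k\rangle$. The claim follows.

Since $|\phi(s,s')-1|\le C(s+s')$, every vector $a$ satisfies
$$
|\langle a,(K^0-Q\Sigma Q)a\rangle|\le C|a|\,|Sa|\le C|a|\,\langle a,Sa\rangle^{1/2}.
$$
By (A.4) and the compactness fact, $Q\Sigma Q+NS\succeq cI$ for large $N$. Enlarging $N$, we obtain $K:=K^0+2NS\succeq0$ on $\mathcal K$. Therefore
$$
V=\tfrac12DS^*\Lambda+V_1,\qquad \Lambda=\Lambda^0+NI=\Lambda_K(S),
$$
where $K$ and $V_1$ are Lipschitz and $|\Lambda|\le C/\Delta$.

Let primes denote values at $y'$. Taylor expansion of $S$ at $y$ and at $y'$ gives
$$
\langle y-y',V-V'\rangle\le\tfrac12\langle S-S',\Lambda-\Lambda'\rangle+C|y-y'|^2(1+|\Lambda|+|\Lambda'|).
$$
Split $\Lambda-\Lambda'=[\Lambda_K(S)-\Lambda_K(S')]+[\Lambda_K(S')-\Lambda_{K'}(S')]$. The first bracket contributes a nonpositive amount by Lemma 2. The second has norm at most $C|y-y'|/\Delta(y')$. ∎

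### A.3 An A Priori Bound

**Lemma 4.** *There is a constant $C$, independent of $b$, such that every solution of (5) satisfies*
$$
\mathbb E\int_0^T\frac{dt}{\Delta(W(t))}\le C\big(1+(1+b)T\big). \tag{14}
$$

*Proof.* Consider the compact set of pairs $(y,G)$ where $y$ is on the edge, $G\succeq0$, $\operatorname{tr}G=1$, and $G$ is supported on the critical eigenspace. If this set is empty, (14) is trivial. Otherwise put $n=-P\nabla^3L(y)[G]$.

Fix $\bar y\in\mathcal K$. Since $\langle H(y),G\rangle=\lambda_*\ge\langle H(\bar y),G\rangle$, Taylor expansion gives $\langle n,y-\bar y\rangle\le C|y-\bar y|^2$. By (10), $\langle n,\tau(\bar y)\rangle\le-c$ when $y$ is near $\bar y$. Define
$$
\theta(w)=|w-\bar y|^2+Nr^2\langle\tau(\bar y),w-\bar y\rangle ,
$$
choosing first $N$ large and then $r$ small. Then $\langle n,\nabla\theta(y)\rangle<0$ for $|y-\bar y|\le r$, and $\theta>r^2/2$ on the sphere $|w-\bar y|=r$.

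Let $\psi_{\bar y}=(r^2/2-\theta)_+^3$ inside this sphere and $\psi_{\bar y}=0$ outside. This function is $C^2$. It satisfies $\langle n,\nabla\psi_{\bar y}(y)\rangle\ge0$ for all pairs, with strict inequality for $y$ near $\bar y$. A finite sum $\psi$ of such functions therefore has $\langle n,\nabla\psi(y)\rangle\ge c$ for all pairs.

By Lemma 1, as $\Delta(y)\to0$, every limit point of $(y,\Gamma/\operatorname{tr}\Gamma)$ is such a pair. Hence $\mathcal L\psi\ge c/\Delta-C(1+b)$ in the interior of $\mathcal K$. Itô's formula for $\psi(W)$ gives (14). ∎

### A.4 Proof of Theorem 1

The square root of a $C^2$ positive semidefinite matrix function is locally Lipschitz [25, Section 5.2]. So the diffusion coefficient in (5) is Lipschitz on $\mathcal K$.

Let $W,W'$ be solutions with the same Brownian motion and initial value. By Lemma 3 and Itô's formula, for large $C$ the process
$$
|W(t)-W'(t)|^2\exp\Big(-C\int_0^t\Big(\frac1{\Delta(W)}+\frac1{\Delta(W')}\Big)ds\Big)
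$$
is a nonnegative local supermartingale starting at zero. It therefore vanishes. The exponential factor is positive, so $W=W'$.

Appendix B.4 constructs a weak solution for every initial law, without using uniqueness. The Yamada–Watanabe theorem then gives strong existence and uniqueness in law, and the latter gives the Markov property. By Itô's formula and (14), the marginals solve (6).

For the converse we use the superposition principle [26, Theorem 2.5]. It states that a weakly continuous probability solution $p_t$ of a Fokker–Planck equation on $\mathbb R^d$, whose Borel coefficients are integrable against $p_t\,dt$, is the family of marginals of a solution of the associated martingale problem.

This applies to any solution of (6), because $|V|\le C/\Delta$. The resulting continuous process stays in the closed set $\mathcal K$ and has $\mathbb E\int_0^Tdt/\Delta<\infty$. It is thus a weak solution of (5), and uniqueness in law determines $p_t$. ∎

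## Appendix B. Proofs for Section 3

### B.1 Slow and Fast Coordinates

Write $\omega=(w,z)$ and $\mathsf d(\omega)=\operatorname{dist}(\omega,\mathcal K\times\{0\})$. Let $\Phi$ be one step of (1) with no noise and $\varepsilon=0$. Then
$$
\omega_{k+1}=\Phi(\omega_k)-\gamma(f_k,f_k),\qquad f_k=\varepsilon\nabla R(w_k)+\zeta_k,
$$
where $\zeta_k=\frac1M\sum_{n\in B_k}(\nabla L_n-\nabla L)(w_k)$.

Let $\mathbb E_k$ denote expectation given the past. The noise $\zeta_k$ has conditional mean zero and covariance $\Sigma(w_k)/M$. While $w_k$ is in a fixed compact set, Hoeffding's lemma gives
$$
\mathbb E_ke^{\langle a,\zeta_k\rangle}\le e^{C|a|^2/M}\quad(a\in\mathbb R^d),\qquad \mathbb E_ke^{cM|\zeta_k|^2}\le2 . \tag{15}
$$

On a small neighborhood of $\mathcal K\times\{0\}$, define
$$
\hat w=w+\frac{\xi z}{1-\xi},\qquad y=\pi(\hat w),\qquad x=w-y,
$$
$$
X=(u,v,h)=\big(Qx,\ Q(x-z),\ P(x-z)\big),
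$$
with the projections taken at $y$. Since $\hat w-y$ is normal, we have $x=u+\xi h$ and $z=u-v-(1-\xi)h$. Hence $|\omega-(\bar y,0)|$ is comparable to $|y-\bar y|+|X|$ for $\bar y\in\mathcal M$ near $\mathcal K$. Outside this neighborhood we set $|X|=1$ by convention.

Let primes now denote values after one step with force $f$. The update of $\hat w$ is exactly $\hat w'=\hat w-\eta(\nabla L(w)+f)$. We have $\nabla L(w)=Hx+\frac12\nabla^3L[x,x]+O(|X|^3)$. The vector $\hat w-y-\eta Hx$ is normal, so adding it to $y$ does not change the projection $\pi$. Expanding $\pi$ gives
$$
y'-y=-\frac\eta2P\nabla^3L[x,x]-\eta(P+P_1)f+\frac{\eta^2}2D^2\pi[f,f]+O(|X|^3+|f|^3). \tag{16}
$$
Here $P_1=O(|X|)$ is a matrix that depends only on $\omega$, and the other coefficients are evaluated at $y$.

Next, $w'-y'=x+\xi z-\gamma(\nabla L(w)+f)-(y'-y)$ and $w'-z'-y'=x-(y'-y)$. Projecting these identities gives
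$$
X'=A(y)X+F(y)f+O(|X|^2+|f|^2). \tag{17}
$$

### B.2 Two Lyapunov Functions

The next lemma shows that every point of $\mathcal K$, including the points of the edge, is stable for the unforced map.

**Lemma 5.** *There are $r_0,c,C>0$ with the following property. For each $\bar y\in\mathcal K$, put $r=|y-\bar y|+|X|$. There are functions $\mathcal E,\mathcal F$ on a ball of fixed radius about $(\bar y,0)$, with $C^2$ norms at most $C$, such that for $r\le r_0$,*
$$
cr^2\le\mathcal E\le Cr^2,\qquad \mathcal E\circ\Phi\le\mathcal E,\qquad |\mathcal F|\le Cr,\qquad \mathcal F\circ\Phi\le\mathcal F-|X|^2 .
$$

*Proof.* Bars denote values at $\bar y$, and $f=0$ throughout. All estimates are uniform in $\bar y$.

*Step 1: the frozen linear map.* Put
$$
j=\bar Ju-v,\qquad D=|(I+\bar J)u|+|j|+|h|.
$$
Then $u+v=O(D)$ and $\bar AX=-X+O(D)$. Define
$$
q_0(X)=|u|^2+|v|^2-2\langle u,\bar Jv\rangle,\qquad q(X)=|u+\xi v|^2+Nq_0(X)+|h|^2 .
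$$
We have
$$
q_0=\tfrac12\langle u+v,(I-\bar J)(u+v)\rangle+\tfrac12\langle u-v,(I+\bar J)(u-v)\rangle\ge c|u+v|^2 .
$$
Since $\xi<1$, the form $q$ is comparable to $|X|^2$.

Under $X\mapsto\bar AX$, direct expansion shows that $q_0$ changes by $-(1-\xi^2)|j|^2$, and that $|u+\xi v|^2$ changes by
$$
-(1-\xi^2)\langle u,(I-\bar J^2)u\rangle+2\xi(1+\xi)\langle(I+\bar J)u,j\rangle .
$$
Also $I-\bar J^2\succeq c(I+\bar J)^2$. So we can fix $N$ large enough that
$$
q(\bar AX)-q(X)\le-cD^2 . \tag{18}
$$

*Step 2: the nonlinear map.* The unforced step is a smooth function of $(y,X)$, and $X'=0$ when $X=0$. We extend it to all $X\in\mathbb R^{3d}$ by first applying $(Q,Q,P)$. Taylor expansion refines (17) to
$$
X'=\bar AX+\big((1+\xi)(J-\bar J)u,\,0,\,0\big)+A_2(X)+O(r^2|X|),
$$
where $A_2$ is a homogeneous quadratic map depending only on $\bar y$. Let $T(X)=\langle\nabla q(\bar AX),A_2(X)\rangle$, a cubic form.

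The $u$-component of $\nabla q$ at $\bar AX$ is
$$
2\big((1+\xi)(I+\bar J)u-u-\xi v\big)+2N\xi j=-2(1-\xi)u+O(D).
$$
Since $u$ is normal at $y$, we have $\langle u,(Q-\bar Q)u\rangle=|(\bar P-P)u|^2=O(r^2|X|^2)$. Together with (18), these facts give
$$
q(X')-q(X)\le-cD^2+2\gamma(1-\xi)\langle u,(H-\bar H)u\rangle+T(X)+C\big(Dr|X|+r^2|X|^2\big). \tag{19}
$$
On the other hand, $DH(y)[P(y-\bar y)]=H-\bar H+O(r^2)$ and $x=u+O(D)$. So (16) gives
$$
|y'-\bar y|^2-|y-\bar y|^2=-\eta\langle u,(H-\bar H)u\rangle+O\big(Dr|X|+r^2|X|^2\big). \tag{20}
$$
Finally, $X'=-X+O(D+r|X|)$ and $T$ is odd. Hence
$$
T(X')+T(X)=O\big(Dr|X|+r^2|X|^2\big).
$$

Set
$$
\mathcal E_0=2(1-\xi)^2|y-\bar y|^2+q(X)+\tfrac12T(X).
$$
This is comparable to $r^2$ for small $r$. In its increment, the terms containing $H-\bar H$ cancel, because $(1-\xi)^2\eta=\gamma(1-\xi)$. The cubic terms combine to $\frac12(T(X)+T(X'))$. Absorbing $Dr|X|$ by Young's inequality leaves
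$$
\mathcal E_0\circ\Phi\le\mathcal E_0+Cr^2|X|^2\le(1+C|X|^2)\,\mathcal E_0 .
$$

*Step 3: the two functions.* By (16), (10) and the bound $|X|\le C(|u|+D)$,
$$
\langle\tau(\bar y),y'-y\rangle\le-c|X|^2+CD^2+Cr|X|^2 .
$$
By (19), $q(X')-q(X)\le-cD^2+Cr|X|^2$. Take
$$
\mathcal F=N_2\big(\langle\tau(\bar y),y-\bar y\rangle+N_1q(X)\big),
$$
with $N_1,N_2$ large and $r_0$ small. This function has the stated properties. Then $\mathcal E=\mathcal E_0\exp(N_3\mathcal F)$ is nonincreasing under $\Phi$ for large $N_3$. ∎

### B.3 Confinement to the Stable Set

**Lemma 6.** *There are $\rho_0,C_0>0$ such that, for each $\rho\in(0,\rho_0]$, there is $c_\rho>0$ with the following property. If $\bar y\in\mathcal K$, $|\omega_0-(\bar y,0)|\le\rho$ and $N\ge1$, then with probability at least $1-3e^{-c_\rho M/N}$,*
$$
\max_{k\le N}|\omega_k-(\bar y,0)|\le C_0\rho,\qquad \sum_{k<N}|X_k|^2\le C_0\rho . \tag{21}
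$$

*Proof.* We may assume $N\le c\rho^2M$ with $c$ small, since otherwise the claim is vacuous for small $c_\rho$. Stop the chain when it leaves $\{r\le r_0\}$. For $\mathcal G\in\{\mathcal E,\mathcal F\}$, and as long as $r$ and $\zeta_k$ are small,
$$
\mathcal G(\omega_{k+1})\le\mathcal G(\Phi\omega_k)-\gamma\langle\nabla\mathcal G(\Phi\omega_k),(\zeta_k,\zeta_k)\rangle+C\big(M^{-1}+|\zeta_k|^2\big).
$$
The middle terms sum to a martingale. By (15) and the exponential maximal inequality, this martingale exceeds $\rho^2$ by time $N$ with probability at most $e^{-c\rho^4M/N}$. Also by (15), the stopped sum $\sum_{k<N}|\zeta_k|^2$ exceeds $\rho^2$ with probability at most $2^Ne^{-cM\rho^2}\le e^{-cM\rho^2/2}$.

Outside these three events we argue by induction. Suppose the first bound in (21) holds up to time $k$. Since $|\zeta_k|\le\rho$, the next state still has $r\le r_0$ if $\rho_0$ is small. Summing the inequality for $\mathcal E$ gives $\mathcal E(\omega_{k+1})\le C\rho^2$, with $C$ independent of $C_0$. This closes the induction when $C_0$ is large. Summing the inequality for $\mathcal F$ gives the second bound. ∎

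The next lemma shows that a state away from $\mathcal K$ quickly produces a definite amount of oscillation.

**Lemma 7.** *There is $r_1>0$ such that, for each $\rho\in(0,r_1)$, there are $a_\rho,C_\rho>0$ with the following property. If $M$ is large, $n=\lceil C_\rho\log M\rceil$ and $\rho\le\mathsf d(\omega_0)\le r_1$, then*
$$
\mathbb P\Big(\sum_{k=0}^n|X_k|^2\ge a_\rho\Big)\ge a_\rho .
$$

*Proof.* By compactness, it suffices to treat $\omega_0$ in a neighborhood of each point of $\{\rho\le\mathsf d\le r_1\}$. Near a point with $X\ne0$ the claim is immediate.

Every other point has the form $(\tilde y,0)$ with $\tilde y\in\mathcal M\setminus\mathcal K$. Let $e$ be a unit top eigenvector of $H(\tilde y)$, with eigenvalue $\lambda>\lambda_*$. For small $r_1$, (A.4) and compactness give $\langle e,\Sigma(\tilde y)e\rangle>0$.

The polynomial $s^2-(1+\xi-\gamma\lambda)s+\xi$ is negative at $s=-1$. So $\mathbb A=D\Phi(\tilde y,0)$ has an eigenvalue below $-1$, with a left eigenvector $(c_1e,c_2e)$. Here $c_1+c_2\ne0$, because the linearized step sends the functional $\langle e,w-z\rangle$ to $\langle e,w\rangle$.

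Split vectors as $a=a^++a^0$, according to the eigenvalues of $\mathbb A$ of modulus $>1$ and $\le1$. In suitable norms, and for some $\kappa>0$,
$$
|\mathbb Aa^+|\ge(1+4\kappa)|a^+|,\qquad |\mathbb Aa^0|\le(1+\kappa)|a^0| .
$$
For each fixed $K$, every matrix close enough to $\mathbb A$ preserves the cone $\{|a^0|\le K|a^+|\}$ and multiplies $|a^+|$ there by at least $1+2\kappa$.

Run two copies of (1) from $\omega_0$, with independent first batches and identical later batches. Their first difference is $-\gamma(\zeta_0-\tilde\zeta_0,\zeta_0-\tilde\zeta_0)$. By (15) and the Paley–Zygmund and Chebyshev inequalities, with probability at least some $p>0$,
$$
|\langle e,\zeta_0-\tilde\zeta_0\rangle|\ge cM^{-1/2},\qquad |\zeta_0-\tilde\zeta_0|\le CM^{-1/2}.
$$
On this event the difference lies in a fixed cone and has $|a^+|\ge cM^{-1/2}$.

Choose $\delta>0$ small. While both copies are within $\delta$ of $(\tilde y,0)$, each later step multiplies their difference by a matrix $\mathbb A+O(\delta+M^{-1}+|Z_k|)$. Here $Z_k$ is the centered batch Hessian, averaged over the segment between the two iterates. This segment is determined by the past, so $\mathbb E_k|Z_k|^2\le C/M$. Hence $|Z_k|\le\delta$ at all these steps $k\le n$, except with probability $Cn/(\delta^2M)=o(1)$.

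If $C_\rho$ is large, exponential growth forces one copy out of the $\delta$-ball by time $n$. The two copies have the same law, so each exits by time $n$ with probability at least $p/3$.

Now start within $\delta^2$ of $(\tilde y,0)$. Since $n/\sqrt M\to0$, the sum of $|f_k|$ over the steps $k\le n$ before the exit is at most $\delta^2$, with probability $1-o(1)$. By (16), $|y_{k+1}-y_k|\le C(|X_k|^2+|f_k|)$. If also $\sum_{k\le n}|X_k|^2<\delta^4$, the exit point would be within $C\delta^2<\delta$ of $(\tilde y,0)$, a contradiction. Thus $\sum_{k\le n}|X_k|^2\ge\delta^4$ with probability at least $p/4$. ∎

**Proof of (7).** Fix a small $\rho$ with $C_0\rho\le r_1$, and put $N=\lceil\sqrt{M\log M}\rceil$. Suppose $\mathsf d(\omega_k)\le\rho$. Call time $k$ a *failure* if, during the next $N$ steps, the chain either leaves $\{\mathsf d\le C_0\rho\}$ or does not return to $\{\mathsf d\le\rho\}$.

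Apply Lemma 6 from time $k$. When (21) holds, a failure means that $\rho<\mathsf d\le C_0\rho$ at all of these steps. Divide them into $\lfloor(N-1)/(n+1)\rfloor$ consecutive blocks of length $n+1$. Call a block *successful* if it starts outside $\{\rho\le\mathsf d\le r_1\}$ or contributes at least $a_\rho$ to $\sum|X|^2$.

By Lemma 7, each block is successful with conditional probability at least $a_\rho$. On a failure with (21), at most $C_0\rho/a_\rho$ blocks are successful. Comparison with a binomial variable bounds the probability of a failure at time $k$ by
$$
3e^{-c_\rho M/N}+Ce^{-cN/n}\le Ce^{-c\sqrt{M/\log M}},
$$
with constants depending on $\rho$.

A union bound shows that, with probability tending to one, there is no failure up to time $\exp(M^{1/3})$. Also $\mathsf d(\omega_0)\le\rho$ with probability tending to one. On these events $\mathsf d\le C_0\rho$ throughout. Since $\rho$ is arbitrary, (7) follows. ∎

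### B.4 Proof of Theorem 2

All sums below are stopped when the chain leaves a fixed small neighborhood of $\mathcal K\times\{0\}$. By (7), this has no effect with probability tending to one. With $k(t)=\lfloor tM/\eta^2\rfloor$, define
$$
W^M(t)=y_{k(t)},\qquad \Xi^M(t)=\eta\sum_{k<k(t)}X_kX_k^\top,\qquad \mathcal N^M(t)=-\eta\sum_{k<k(t)}P(y_k)\zeta_k .
$$
By (7), $w_{k(t)}-W^M(t)\to0$ uniformly on $[0,T]$ in probability.

*Step 1: tightness.* Fix $\rho$ and divide $[0,T]$ into intervals of length $\theta$. By (7), Lemma 6 applies at the start of every interval with probability $1-o(1)$. Hence the oscillations of $W^M$ and $\operatorname{tr}\Xi^M$ on all intervals are at most $C\rho$, except with probability $C(1+T/\theta)e^{-c_\rho/\theta}+o(1)$. The first term tends to zero with $\theta$.

The increments of $\Xi^M$ are positive semidefinite, so they are controlled by their traces. Also,
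$$
\mathbb E|\mathcal N^M(t)-\mathcal N^M(s)|^4\le C(|t-s|+M^{-1})^2 .
$$
The triple is therefore tight, with continuous limit points.

Let $(W,\Xi,\mathcal N)$ be a limit point. Then $W$ takes values in $\mathcal K$, and $d\Xi$ is a locally finite positive semidefinite matrix measure. By the fourth-moment bound, the martingale identities pass to the limit. So $\mathcal N$ is a martingale in the filtration of the triple, with bracket $\int P\Sigma P(W)\,dt$.

*Step 2: the limiting equations.* Over $k\le k(T)$, the sum $\sum|X_k|^2$ is bounded in probability, and $\max|X_k|\to0$. It follows that each of the following tends to zero in probability:

- the sums $\sum|X_k|^3$, $\sum|f_k|^3$ and $M^{-1}\sum(|X_k|+|f_k|)$;
- any martingale whose increments are linear in $\zeta_k$ with predictable coefficients $O(|X_k|)$, since its bracket is $O(M^{-1}\sum|X_k|^2)$;
- any sum of the terms $\zeta_k\zeta_k^\top-\Sigma(w_k)/M$ with bounded predictable coefficients, since its variance is $O(1/M)$.

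Insert (17) into the telescoping sum $\sum(X_{k+1}X_{k+1}^\top-X_kX_k^\top)$, which tends to zero. Separately, sum (16). Integrals of continuous functions of $W^M$ against $d\Xi^M$ converge, because $W^M$ converges uniformly and $\Xi^M$ is monotone. We obtain
$$
d\Xi-A(W)\,d\Xi\,A(W)^\top=\eta^{-1}F\Sigma F^\top(W)\,dt, \tag{22}
$$
$$
dW=\big(-bP\nabla R+\tfrac12D^2\pi[\Sigma]\big)dt-\tfrac12P\nabla^3L[d\Xi_{xx}]+d\mathcal N . \tag{23}
$$

*Step 3: no time is spent on the edge.* Pair (22) with $\sum_e\ell_e\ell_e^\top$, where $\ell_e=(e,\xi e,0)$ and $e$ runs over an orthonormal basis of the critical eigenspace at $W(t)$. This matrix depends only on $\Pi(W(t))$, so it is measurable. By Lemma 1(a), the left side gives zero. The right side gives $\eta^{-1}\gamma^2\operatorname{tr}(\Pi\Sigma)\,dt$. By (A.4), the set $\mathcal Z=\{t:\Delta(W(t))=0\}$ is Lebesgue null.

Off $\mathcal Z$, equation (22) and Lemma 1(b) give $d\Xi=G(W)\,dt$. Since $\Xi(T)$ is finite, Lemma 1(c) yields $\int_0^Tdt/\Delta(W)<\infty$.

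On $\mathcal Z$ we have $d\Xi=A\,d\Xi\,A^\top$. By Lemma 1(a), $(-A)^k$ converges to a projection onto $\ker(I+A)$. So the matrix density of $1_{\mathcal Z}\,d\Xi$ is supported on the vectors $(e,-e,0)$ with $e$ critical. Write
$$
1_{\mathcal Z}\,d\Xi_{xx}=G_t\,d\nu,
$$
where $\nu$ is a scalar measure, and $G_t\succeq0$ has trace one and is supported on the critical eigenspace. By (13) and (23),
$$
dW=V(W)\,dt-\tfrac12P\nabla^3L[G_t]\,d\nu+d\mathcal N . \tag{24}
$$

*Step 4: there is no boundary term.* Put $U=\lambda_*I-H\circ\pi$. For $\delta\in(0,1)$, the function
$$
U_\delta=\delta I-\delta^2(\delta I+U)^{-1}
$$
is smooth near $\mathcal K$. On $\mathcal K$ it satisfies
$$
|U_\delta|\le C\delta,\qquad |DU_\delta|\le C,\qquad |D^2U_\delta|\le\frac{C\delta^2}{(\delta+\Delta)^3}\le\frac C\Delta .
$$
Moreover $DU_\delta[a]\to\Pi\,DU[a]\,\Pi$ pointwise as $\delta\to0$.

Apply Itô's formula to $U_\delta(W)$ using (24), and let $\delta\to0$. Since $\Pi(W(t))=0$ for almost every $t$ and $1/\Delta(W)$ is integrable, the $dt$ terms and the stochastic integral vanish by dominated convergence. What remains is
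$$
\int_0^t\Pi\,DH\big[P\nabla^3L[G_s]\big]\,\Pi\;d\nu(s)=0\qquad\text{for all }t .
$$
The integrand thus vanishes $\nu$-almost everywhere. Pairing it with $G_s$ gives $|P\nabla^3L[G_s]|^2=0$. But (10) gives $\langle P\nabla^3L[G_s],\tau\rangle\ge c$. Hence $\nu=0$.

Representing $\mathcal N$ as a Brownian integral, possibly on an enlarged space, shows that $W$ is a weak solution of (5). Taking $\omega_0=(W(0),0)$ gives the existence statement used in Appendix A.4. Uniqueness in law then identifies all limit points. ∎

### B.5 Proof of Theorem 3

By (14) and Markov's inequality, there is $\delta>0$ with the following property. For each starting point in $\mathcal K$, there is a deterministic time $s\in[0,1]$ such that $\mathbb P(\Delta(W(s))\ge\delta)\ge1/2$.

The interior of $\mathcal K$ is connected. So the compact set $\{\Delta\ge\delta\}$ lies in a smooth connected domain $O$ whose closure is in that interior. By Lemma 1(b) and (A.5), $\mathcal L$ is a smooth uniformly elliptic operator on $O$. Its Dirichlet heat kernel is continuous and positive. It is therefore bounded below for times in $[1,2]$, starting points in $\{\Delta\ge\delta\}$, and endpoints in a fixed closed ball of $O$.

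By the Markov property at time $s$, the law of $W(2)$ dominates one fixed nonzero measure, whatever the starting point. Doeblin's theorem gives a unique invariant law and the exponential bound. Theorem 1 transfers these statements to (6).

For the uniform approximation, take any sequence $k_M\le\exp(M^{1/3})$. Passing to a subsequence, we may assume that $t_M=\eta^2k_M/M$ converges in $[0,\infty]$. If the limit is finite, the claim follows from Theorem 2.

Otherwise fix $T$. By (7) and compactness, along a further subsequence the state at step $k_M-k(T)$ converges in law to a random point of $\mathcal K\times\{0\}$. Apply Theorem 2 from that step and use the exponential bound. Along this subsequence,
$$
\limsup_{M\to\infty}\Big|\mathbb E\varphi(w_{k_M})-\int\varphi\,dp_\infty\Big|\le C\|\varphi\|_\infty e^{-cT}.
$$
Every subsequence has such a further subsequence, and $T$ is arbitrary. Hence $\mathbb E\varphi(w_{k_M})\to\int\varphi\,dp_\infty$. The same limit holds for $\mathbb E\varphi(W(t_M))$. ∎

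## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4

The upper bound is (14). If $P\nabla R$ does not vanish on $\mathcal K$, then Lemma 1(c) gives $\mathcal LR\le-cb+C/\Delta$, with constants independent of $b$. Since $R$ is bounded on $\mathcal K$, Itô's formula yields
$$
\mathbb E\,\frac1T\int_0^T\frac{dt}{\Delta(W(t))}\ge cb-C\qquad(T\ge1).
$$
The left side is also at least $1/\lambda_*$. These two bounds give $c(1+b)$ after decreasing $c$. ∎

### C.2 Proof of Theorem 5

(a) Assumptions (A.4) and (A.5) hold because $\beta>0$. The matrix $\Gamma$ is diagonal in an eigenbasis of $H$, and for $\lambda_i>0$,
$$
\Gamma_{ii}=\frac{\beta+\sigma^2\lambda_i}{2\lambda_i(1-\lambda_i/\lambda_*)}=\frac{\beta}{2\lambda_i}+\frac{\alpha\beta}{\lambda_*-\lambda_i}.
$$
Let $\varrho$ be the right side of (8), and let $\nabla_{\mathcal M}$ and $\operatorname{div}_{\mathcal M}$ be the intrinsic operators on $\mathcal M$. Differentiating the two determinants gives
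$$
-bP\nabla R-\tfrac12P\nabla^3L[\Gamma]=\tfrac\beta2\nabla_{\mathcal M}\log\varrho .
$$
The remaining terms of $\mathcal L$ form $\beta/2$ times the Laplace–Beltrami operator. Thus, in the interior of $\mathcal K$,
$$
\varrho\,\mathcal L\varphi=\tfrac\beta2\operatorname{div}_{\mathcal M}(\varrho\nabla_{\mathcal M}\varphi).
$$

We have $\varrho\le C\Delta^\alpha$ and $\operatorname{vol}\{0\le\Delta\le s\}\le Cs$. So $\varrho/\Delta$ is integrable. Multiply the last identity by $\chi(\Delta/s)$, where $\chi$ is smooth, vanishes on $[0,1]$ and equals one on $[2,\infty)$. Integration by parts bounds the integral by $Cs^{\alpha}\cdot s^{-1}\cdot s$, which tends to zero with $s$.

Hence $\int\mathcal L\varphi\,\varrho\,d\mathrm{vol}=0$ for every smooth $\varphi$. After normalization, $\varrho$ is a stationary solution of (6) in the sense of Definition 1. It equals $p_\infty$ by Theorem 3.

(b) Near $y_*$, the top $m$ eigenvalues are separated from the others. Choose a smooth orthonormal frame of their spectral subspace, and let $U(y)$ be the $m\times m$ matrix of $\lambda_*I-H(y)$ in this frame. Then $U(y_*)=0$, and $DU(y_*)[\tau]$ is the restriction of $-DH[\tau]$ to $E_*$.

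By condition 1, we can complete $U$ to local coordinates $(U,s)$ centered at $y_*$. In these coordinates $\mathcal K=\{U\succeq0\}$. Conditions 2 and 3 give a positive definite matrix $K$ with
$$
R-R(y_*)=\tfrac12\operatorname{tr}(\Gamma_*U)+\tfrac12\langle s,Ks\rangle+O\big(|U|^2+|U||s|+|s|^3\big).
$$
On a small neighborhood of $y_*$ in $\mathcal K$, this is at least $c(|U|+|s|^2)$. There the density (8), including the volume element, equals $(\det U)^\alpha e^{-2bR/\beta}$ times a positive continuous function.

Substitute $U=\tilde U/b$ and $s=\tilde s/\sqrt b$. By dominated convergence, the normalized density of $(\tilde U,\tilde s)$ on this neighborhood converges in $L^1$ to the product of the density (9) and a Gaussian density.

The unnormalized mass of the neighborhood is $e^{-2bR(y_*)/\beta}$ times a power of $b$, up to constants. The mass of its complement is exponentially smaller, because the minimizer is unique. Finally, the eigenvalues of $\tilde U$ are $b(\lambda_*-\lambda_i)$ for $1\le i\le m$. ∎

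## References

1. N. S. Keskar, D. Mudigere, J. Nocedal, M. Smelyanskiy, P. T. P. Tang. On large-batch training for deep learning: generalization gap and sharp minima. ICLR, 2017.
2. X. Dai, Y. Zhu. On large batch training and sharp minima: a Fokker–Planck perspective. arXiv:2112.00987.
3. J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
4. J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025; arXiv:2410.24206.
5. Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
6. S. Jastrzębski, Z. Kenton, D. Arpit, N. Ballas, A. Fischer, Y. Bengio, A. Storkey. Three factors influencing minima in SGD. arXiv:1711.04623.
7. F. Liao, A. Kolomvaki, A. Kyrillidis. SGD at the edge of stability: the stochastic sharpness gap. arXiv:2604.21016.
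8. L. Li, Y. Wang. On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922.
9. W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.
10. G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
11. G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab. 19, 1991.
12. A. Cowsik, T. Can, P. Glorioso. Flatter, faster: scaling momentum for optimal speedup of SGD. arXiv:2210.16400.
13. A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
14. A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023; arXiv:2209.15594.
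15. R. Berthier. The multiple timescales of gradient descent on the edge of stability: a perturbative derivation of the central flow. arXiv:2609.01034.
16. Averaging principles for central flows at the edge of stability. Preprint, arXiv:2612.30515.
17. E. Regis, S. Chewi. Rod flow: a continuous-time model for gradient descent at the edge of stability. arXiv:2602.01480.
18. P. Marion. Edge flow: a tractable and predictive continuous-time model for gradient descent at the edge of stability. arXiv:2606.18080.
19. A. Andreyev, P. Beneventano. Edge of stochastic stability: revisiting the edge of stability for SGD. arXiv:2412.20553.
20. A. Andreyev, A. Ananthkumar, M. Walden, T. Poggio, P. Beneventano. Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108.
21. R. D. C. Monteiro, J.-S. Pang. On two interior-point mappings for nonlinear semidefinite complementarity problems. Math. Oper. Res. 23, 1998.
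22. F. Alizadeh, J.-P. A. Haeberly, M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. SIAM J. Optim. 8, 1998.
23. P.-L. Lions, A.-S. Sznitman. Stochastic differential equations with reflecting boundary conditions. Comm. Pure Appl. Math. 37, 1984.
24. C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. ICML, 2017.
25. D. W. Stroock, S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.
26. D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. Electron. J. Probab. 21, 2016.
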